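# Injecting Rules into Octagon Embeddings: When Eight Sides Are No Better Than One Band

Claude

*Autonomous unpublished manuscript*

## Abstract

Octagon embeddings can capture every knowledge graph, and they can capture many sets of composition rules. We ask when one embedding can do both. Call a finite rule base *safe* if every knowledge graph has an octagon embedding which satisfies the rules and whose triples between distinct entities are exactly the entailed ones. We characterise safety for *forward* rules, a class of Horn rules which includes hierarchy, intersection and composition, but not symmetry or inversion. A forward rule base is safe iff TransE bands already suffice for it, and this is decidable. For closed path rules without inverses, safety means that entailment amounts to comparing a sum of weights with a threshold, so the order of the relations in a body cannot matter. With inverses allowed, we show that a closed path rule of length at least two is never safe on its own if its body mentions a relation other than its head. Finally, deciding whether a given graph and given composition rules can be captured together is NP-complete.

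## 1 Introduction

Region based knowledge graph embeddings represent entities as vectors and relations as sets of pairs of vectors. The same regions then determine which triples are predicted and which rules are satisfied. This suggests a way of using background knowledge: constrain the regions so that they satisfy some known rules, and fit the embedding to the data under that constraint.

The simplest regions are the bands that correspond to TransE [Bordes et al., 2013]. In each coordinate, a band bounds the difference $y-x$ between the tail and head entities. Bands commute under composition, so they cannot separate the following two rules:

$$r(X,Z)\wedge s(Z,Y)\to t(X,Y),\qquad s(X,Z)\wedge r(Z,Y)\to t(X,Y).$$

Charpenay and Schockaert [2024] added bounds on $x$, $y$ and $x+y$, which turns bands into octagons. They showed that octagons can capture any knowledge graph. They also showed that octagons can capture a set of composition rules, and no unintended ones, provided that no non-trivial entailed rule repeats a relation.

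These two results use different embeddings. The first involves no rules and the second involves no entities, whereas injecting rules requires a single embedding for both. We therefore ask which rule bases can be imposed on an octagon embedding, whatever the data, without forcing it to predict triples that do not follow. In particular, how much do the additional sides of an octagon help?

We answer this question completely for forward rules, whose bodies are acyclic networks leading from $X$ to $Y$. As far as triples between distinct entities are concerned, the additional sides do not help at all. A forward rule base is safe for octagons iff it is safe for bands, iff its consequences are described by finitely many shortest-path bounds (Proposition 3). For closed path rules without inverses, this becomes a threshold condition (Proposition 4). Among the rule bases covered by the composition result of Charpenay and Schockaert, only the pure hierarchies meet it. We also show that safety of forward rule bases is decidable. If triples of the form $(e,r,e)$ must be correct as well, the only forward rule bases that remain are those equivalent to hierarchy and intersection rules.

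For rules with inverses we prove broad negative results, but no full characterisation. We end by determining the complexity of the problem for a single graph. All proofs are in the appendix.

## 2 Preliminaries

Let $\mathcal R$ be a finite set of relations. A knowledge graph $\mathcal G$ consists of a finite non-empty set $\mathcal E$ of entities and a set of triples from $\mathcal E\times\mathcal R\times\mathcal E$. A triple $(e,r,e)$ is called a *loop*.

Let $\Sigma=\mathcal R\cup\{r^-\mid r\in\mathcal R\}$. A *walk* may traverse a triple $(x,r,y)$ forwards, reading the letter $r$, or backwards, reading $r^-$. It is *directed* if all its steps are forwards. If a walk has label $w$, we write $w^-$ for the label of the reversed walk.

**Octagon embeddings.** An *octagon* is a subset of $\mathbb R^2$ defined by closed lower and upper bounds on $x$, $y$, $y-x$ and $x+y$. It may be degenerate or empty. A *coordinate* consists of a map $\varphi:\mathcal E\to\mathbb R$ and an octagon $O_r$ for each relation $r$. An *octagon embedding* is a list of $n\geq1$ coordinates. It interprets $r$ as the set of pairs of vectors in $\mathbb R^n$ which lie in $O_r$ in each coordinate. It *captures* $(e,r,f)$ if $(\varphi(e),\varphi(f))\in O_r$ in each coordinate.

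A *band embedding* is an octagon embedding in which every octagon is a TransE band restricted to the unit square:

$$\{(x,y)\in[0,1]^2\mid u^-\le y-x\le u^+\}.$$

**Rules.** A *rule* has the form $B\to t(X,Y)$, where the body $B$ is a conjunction of atoms $r(Z,Z')$ in which the variables $X$ and $Y$ occur. We also view $B$ as a graph whose entities are its variables. An embedding *satisfies* the rule if the rule is true when the variables range over $\mathbb R^n$. A *rule base* $\mathcal K$ is a finite set of rules. We write $\mathrm{cl}(\mathcal G)$ for the closure of $\mathcal G$ under $\mathcal K$, and call its triples *entailed*.

**Definition 1.** A rule is *forward* if $X\neq Y$ and its body is an acyclic directed graph in which every variable lies on a directed path from $X$ to $Y$.

Hierarchy rules, intersection rules and composition rules of any length are forward. A forward rule base may be recursive.

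A *closed path rule*, written $w\subseteq t$, has as its body a simple path from $X$ to $Y$ with label $w\in\Sigma^+$. For instance, symmetry is $r^-\subseteq r$ and transitivity is $rr\subseteq r$. If $\mathcal K$ consists of such rules, let $L_t$ be the set of words obtained from $t$ by zero or more replacements of $s$ by $w$, or of $s^-$ by $w^-$, where $w\subseteq s$ belongs to $\mathcal K$. By the usual induction on derivations, $(e,t,f)$ is entailed iff some walk from $e$ to $f$ has its label in $L_t$. Without inverses, $L_t$ is thus the set of words $w\in\mathcal R^+$ for which $\mathcal K$ entails $w\subseteq t$.

**Injecting rules.** A *model* of $(\mathcal K,\mathcal G)$ is an octagon embedding which satisfies $\mathcal K$ and captures the triples of $\mathcal G$. It then captures all entailed triples. Any other triple that it captures is *spurious*. A triple is *forced* if every model, of any dimension, captures it.

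**Definition 2.** $\mathcal K$ is *safe* if for every $\mathcal G$ there is a model of $(\mathcal K,\mathcal G)$ whose only spurious triples are loops. It is *strictly safe* if there is always a model without spurious triples.

The octagons and the dimension may depend on $\mathcal G$. Concatenating the coordinates of models gives a model. Hence $\mathcal K$ is safe iff every forced triple between distinct entities is entailed.

## 3 Modelling Distances with Octagons

We first describe what bands can express, and then identify two situations in which octagons can express nothing more.

**Weightings.** A *weighting* is a map $\lambda:\Sigma\to[0,1]$. It is *one-way* if $\lambda(r^-)=1$ for all $r\in\mathcal R$. The weight of a word is the truncated sum

$$\lambda(a_1\dots a_k)=\min(1,\lambda(a_1)+\dots+\lambda(a_k)).$$

Let $d^{\mathcal G}_\lambda(e,f)$ be the least weight of a possibly empty walk from $e$ to $f$ in $\mathcal G$, or $1$ if there is no such walk. We say that $\lambda$ *respects* $\mathcal K$ if each rule $B\to t(X,Y)$ of $\mathcal K$ satisfies

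$$d^B_\lambda(X,Y)\le\lambda(t)\qquad\text{and}\qquad d^B_\lambda(Y,X)\le\lambda(t^-).$$

The second condition is vacuous for one-way weightings. We say that $\lambda$ *refutes* $(e,t,f)$ in $\mathcal G$ if $d^{\mathcal G}_\lambda(e,f)>\lambda(t)$.

The classical Fréchet embedding, which represents a point by its distances from all points, turns weightings into models.

**Proposition 1.** *If $\lambda$ respects $\mathcal K$, then $(\mathcal K,\mathcal G)$ has a band model of dimension $|\mathcal E|$ which captures no triple refuted by $\lambda$. If $\lambda$ is one-way, this model captures all other triples.*

In particular, a weighting which respects $\mathcal K$ never refutes an entailed triple.

**Collapsing octagons to bands.** Let $\mathcal G^+$ be obtained from $\mathcal G$ by adding a *source* $\alpha$ and a *sink* $\omega$, with the triples $(\alpha,r,x)$ and $(x,r,\omega)$ for all $r\in\mathcal R$ and $x\in\mathcal E\cup\{\alpha,\omega\}$. No directed walk between the original entities passes through $\alpha$ or $\omega$, so forward rules derive nothing new about the original entities. The geometric effect of these two entities is nevertheless drastic.

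**Proposition 2.** *Let $e\neq f$ be entities of $\mathcal G$.*

*(a) If $\mathcal K$ is forward, then $(e,t,f)$ is forced by $(\mathcal K,\mathcal G^+)$ iff no one-way weighting respecting $\mathcal K$ refutes it in $\mathcal G$.*

*(b) If $\mathcal K$ is arbitrary and $\mathcal G$ contains all loops at $e$ and at $f$, then $(e,t,f)$ is forced by $(\mathcal K,\mathcal G)$ iff no weighting respecting $\mathcal K$ refutes it.*

*In both cases, if the triple is not forced, the weighting can be chosen such that $\lambda(t)<1=d^{\mathcal G}_\lambda(e,f)$.*

To illustrate part (a), let $\mathcal R=\{r,s,t\}$ and $\mathcal K=\{rs\subseteq t\}$. Then $(e,t,f)$ is forced by $(\mathcal K,\mathcal G^+)$ exactly when $\mathcal G$ has

- a walk from $e$ to $f$ labelled $t$, $r$, $s$, $rs$ or $sr$, or
- both a walk labelled $rr$ and a walk labelled $ss$ from $e$ to $f$.

Indeed, a refuting weighting must have $\lambda(r)+\lambda(s)\le\lambda(t)$, so in each of these cases some walk weighs at most $\lambda(t)$. In all other cases, the weights $(\frac13,\frac12,\frac56)$ or $(\frac12,\frac13,\frac56)$ for $(r,s,t)$ refute the triple. On these graphs, every octagon model thus confuses $rs$ with $sr$, just as TransE does.

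## 4 Safety of Rule Bases

### 4.1 Forward Rules

Our main result shows that bands suffice for every safe forward rule base, and that one finite set of bands serves for all graphs.

**Proposition 3.** *For a forward rule base $\mathcal K$, the following are equivalent.*

1. *$\mathcal K$ is safe.*
2. *For every $\mathcal G$, there is a band model of $(\mathcal K,\mathcal G)$ whose only spurious triples are loops.*
3. *There is a finite set $\Lambda$ of one-way weightings respecting $\mathcal K$ such that, for all $\mathcal G$, $t$ and $e\ne f$,*

$$(e,t,f)\in\mathrm{cl}(\mathcal G)\quad\text{iff}\quad d^{\mathcal G}_\lambda(e,f)\le\lambda(t)\text{ for all }\lambda\in\Lambda.$$

For closed path rules, one weighting per relation is enough.

**Proposition 4.** *A rule base $\mathcal K$ of closed path rules without inverses is safe iff for each relation $t$ there is a map $\mu_t:\mathcal R\to[0,1]$ such that*

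$$L_t=\{r_1\dots r_k\mid k\ge1,\ \mu_t(r_1)+\dots+\mu_t(r_k)<1\}.$$

*In that case, every $\mathcal G$ has a band model of dimension $|\mathcal R|\cdot|\mathcal E|$ whose only spurious triples are loops, and which satisfies a closed path rule without inverses iff $\mathcal K$ entails it.*

Transitivity is safe, since the transitive relation can be given weight $0$. So is bounded reachability $\{r^i\subseteq t\mid 1\le i\le k\}$, with $\mu_t(r)=\frac1{k+1}$ and $\mu_t(t)=\frac k{k+1}$. Another example is $\{r\subseteq t,\ rt\subseteq t,\ tr\subseteq t\}$, with $\mu_t(r)=0$ and $\mu_t(t)=\frac12$.

The condition is very restrictive, however. It requires $L_t$ to be closed under permuting letters and under taking non-empty subwords. Moreover, $rs\in L_t$ implies that $rr\in L_t$ or $ss\in L_t$.

Although safety quantifies over all graphs, and the rules may be recursive, it can be tested.

**Proposition 5.** *It is decidable whether a given forward rule base is safe.*

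So far we have tolerated spurious loops. If they are excluded, even transitivity is lost. Call a rule *flat* if it has the form $r_1(X,Y)\wedge\dots\wedge r_k(X,Y)\to t(X,Y)$.

**Proposition 6.** *A forward rule base is strictly safe iff it is logically equivalent to a set of flat rules. If it contains a closed path rule of length at least two, a spurious loop is already forced on a graph with three entities.*

### 4.2 Rules with Inverses

Rules with inverses can use walks through the source and the sink, so Proposition 2(a) is no longer available. Part (b) still yields the following.

**Proposition 7.** *A rule base $\mathcal K$ of closed path rules, possibly with inverses, is unsafe in each of the following cases.*

*(a) Some $L_t$ contains a word of length at least two, but no word with a repeated letter.*

*(b) $\mathcal K$ consists of one rule $w\subseteq t$, where $|w|\ge2$ and $w$ contains a letter other than $t$ and $t^-$.*

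Case (a) includes every rule base covered by Proposition 10 of Charpenay and Schockaert [2024], apart from pure hierarchies. Case (b) includes their motivating example with inverses, by which team-mates play the same sport. That rule has the form $rr^-t\subseteq t$.

### 4.3 Limits of the Collapse

Proposition 3 depends both on the rules being forward and on the angles of the octagons being fixed.

**Proposition 8.**

*(a) The rule base $\{r^-\subseteq r,\ rr\subseteq t\}$ is safe, but it is not safe if bounds on $x+y$ are disallowed.*

*(b) The rule base $\{r\subseteq t,\ s\subseteq t,\ rs\subseteq t\}$ is unsafe, but it becomes safe if arbitrary convex polygons may replace the octagons.*

## 5 Finding Octagon Models

An unsafe rule base may still be harmless on the graph at hand. Recognising this is hard, even for rule bases which octagons capture exactly in the absence of data.

**Proposition 9.** *Given a graph $\mathcal G$ and a rule base $\mathcal K$ of closed path rules and flat rules, it is NP-complete to decide whether $(\mathcal K,\mathcal G)$ has a model without spurious triples. Hardness holds for acyclic graphs with three layers and rule bases $\{r_js_j\subseteq t\mid 1\le j\le m\}$ in which the relations $r_j$, $s_j$ and $t$ are all distinct. For each fixed $\mathcal K$, the problem can be solved in polynomial time.*

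The reduction also shows that spurious triples can be forced in graphs without any loops or cycles.

## 6 Related Work

Gutiérrez-Basulto and Schockaert [2018] showed that unrestricted convex regions can jointly represent data and quasi-chained rules, which include closed path rules. Our negative results thus rely on the coordinate-wise form of the regions. Strict safety is an instance of strong faithfulness [Özçep et al., 2020]. Bourgaux et al. [2024] studied such properties systematically. They pointed out that a method may capture all graphs and certain rules without being able to do both at once, as happens for BoxE [Abboud et al., 2020] with mutual exclusion. The obstructions above need no negative rules.

Pavlović et al. [2025] attributed the limitations of earlier models to coordinate-wise comparisons, and proposed a cross-coordinate model which reasons faithfully with larger classes of rules. The closest work we know of is a recent study of convex coordinate-wise models [ICML, 2026], of which only the abstract was available to us. It announces limitations of this whole class, as well as room for improving on its existing members. Individual examples above, including Proposition 8(b), may overlap with that work. However, Proposition 8(b) shows that our characterisation cannot follow from limitations shared by all convex coordinate-wise models.

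Redlich and Bosse [2027] study forced classifications in box models of role-free temporal ontologies, and prove that the existence of such models is NP-complete. The link between octagonal constraints and shortest paths is familiar from program analysis [Miné, 2006], where it is used to normalise a given constraint system. In Proposition 2 the octagons are themselves unknown, and the point is that in case (a) a single number per relation accounts for all of them.

## 7 Conclusions

We have determined which forward rule bases can be injected into octagon embeddings without forcing spurious triples between distinct entities. They are exactly those for which bands already suffice. The ability of octagons to distinguish the order of relations, which holds at the level of rules, therefore gives no corresponding guarantee for their predictions.

These are worst-case results about regions with hard boundaries. They do not say how often spurious triples arise in trained models. We also leave open the characterisation of safe rule bases with inverses, where Proposition 8(a) shows that the additional sides do matter.

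## A Modelling Distances with Octagons

### A.1 Basic Facts

We will repeatedly use the following *membership test*, which is immediate from the definition of an octagon. A point belongs to an octagon $O$ if, for each of the functions $x$, $y$, $y-x$ and $x+y$, its value lies between the values at two points of $O$.

**Lemma 1.** *If every coordinate of an embedding satisfies a rule, so does the embedding. The converse holds if some assignment in $\mathbb R^n$ makes the body true.*

*Proof.* An atom is true iff it is true in each coordinate, which gives the first claim. For the converse, take an assignment making the body true in coordinate $i$. Complete it with the other coordinates of an assignment making the body true in $\mathbb R^n$. The head is then true, in particular in coordinate $i$. ∎

**Lemma 2.** *If $\mathcal K$ is forward, then $\mathrm{cl}(\mathcal G^+)=\mathrm{cl}(\mathcal G)^+$.*

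*Proof.* It suffices to show that $\mathrm{cl}(\mathcal G)^+$ is closed. Consider a match of a body in this graph. If $X$ is sent to $\alpha$ or $Y$ to $\omega$, the head is present. Otherwise no variable is sent to $\alpha$, because all variables are reachable from $X$ and only $\alpha$ reaches $\alpha$. Similarly, no variable is sent to $\omega$. The match then lies in $\mathrm{cl}(\mathcal G)$, which is closed. ∎

*Proof of Proposition 1.* Use one coordinate for each $g\in\mathcal E$, with $\varphi_g(x)=d^{\mathcal G}_\lambda(g,x)$ and

$$O_r=\{(x,y)\in[0,1]^2\mid-\lambda(r^-)\le y-x\le\lambda(r)\}.$$

By the triangle inequality, the triples of $\mathcal G$ are captured. Suppose that an assignment $\psi$ makes the body of a rule $B\to t(X,Y)$ of $\mathcal K$ true in one coordinate. Summing along walks in $B$ gives

$$-d^B_\lambda(Y,X)\le\psi(Y)-\psi(X)\le d^B_\lambda(X,Y).$$

Since $\lambda$ respects $\mathcal K$, the head is true.

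A refuted triple $(e,t,f)$ fails in the coordinate $g=e$. If $\lambda$ is one-way and does not refute the triple, then $-1\le\varphi_g(f)-\varphi_g(e)\le d^{\mathcal G}_\lambda(e,f)\le\lambda(t)$ for all $g$, so the triple is captured. ∎

### A.2 Collapsing Octagons to Bands

When working in a single coordinate, we identify entities with their values. Negating all values, and applying $(x,y)\mapsto(-x,-y)$ to all octagons, changes neither the captured triples nor the satisfied rules. In a coordinate capturing $\mathcal G^+$ we may thus assume that $\omega\le\alpha$.

**Lemma 3.** *Consider a coordinate capturing $\mathcal G^+$ with $\omega\le\alpha$, and let $e,f$ be entities of $\mathcal G$, possibly equal. If $e\ge\alpha$, $f\le\omega$ or $f\le e$, then there is an $h\in\mathbb R$ such that every $O_r$ contains $(e,h)$, $(h,h)$ and $(h,f)$.*

*Proof.* The octagon $N=\bigcap_rO_r$ contains $(\alpha,z)$ and $(z,\omega)$ for all $z\in\{\alpha,\omega,e,f\}$.

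Suppose that $e\ge\alpha$. The point $(e,\alpha)$ agrees with $(e,\omega)$ on $x$, with $(\alpha,\alpha)$ on $y$, and with $(\alpha,e)$ on $x+y$. Its value of $y-x$ lies between those of $(e,\omega)$ and $(\alpha,\alpha)$. It thus belongs to $N$, and we take $h=\alpha$.

Suppose that $f\le\omega$. The point $(\omega,f)$ agrees with $(\omega,\omega)$ on $x$, with $(\alpha,f)$ on $y$, and with $(f,\omega)$ on $x+y$. Its value of $y-x$ lies between those of $(\alpha,f)$ and $(\omega,\omega)$. It thus belongs to $N$, and we take $h=\omega$.

In the remaining case, $\omega<f\le e<\alpha$. The triangle with vertices $(\omega,\omega)$, $(\alpha,\omega)$ and $(\alpha,\alpha)$ lies in $N$ and contains $(e,e)$ and $(e,f)$. We take $h=e$. ∎

*Proof of Proposition 2(a).* A one-way weighting which refutes $(e,t,f)$ in $\mathcal G$ also refutes it in $\mathcal G^+$. If it respects $\mathcal K$, then the triple is not forced, by Proposition 1.

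Conversely, take a model of $(\mathcal K,\mathcal G^+)$ and a coordinate in which $(e,f)\notin O_t$, with $\omega\le\alpha$. Sending all variables to the source makes every body true, so this coordinate satisfies $\mathcal K$ by Lemma 1. We construct a one-way weighting $\lambda$.

*Case 1: $e\ge\alpha$, $f\le\omega$ or $f\le e$.* Put $\lambda(r)=1$ if $(e,f)\in O_r$, and $\lambda(r)=\frac12$ otherwise. Then $\lambda(t)=\frac12$. Every walk with at least two steps has weight $1$, as does every one-step walk from $e$ to $f$ in $\mathcal G$. Hence $d^{\mathcal G}_\lambda(e,f)=1$.

Let $B\to s(X,Y)$ belong to $\mathcal K$. If $B$ has an atom $r(X,Y)$ with $\lambda(r)=\frac12$, then $d^B_\lambda(X,Y)\le\frac12\le\lambda(s)$. Otherwise, send $X$ to $e$, $Y$ to $f$, and all other variables to the point $h$ of Lemma 3. No atom enters $X$ or leaves $Y$, so this makes $B$ true. It follows that $(e,f)\in O_s$ and $\lambda(s)=1$. Thus $\lambda$ respects $\mathcal K$.

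*Case 2: $e<\alpha$, $\omega<f$ and $e<f$.* Let $c=f-e$, and let $\delta_r$ be the maximum of $y-x$ on $O_r$. Since $O_r$ contains $(\alpha,\alpha)$, $(e,\omega)$ and $(\alpha,f)$, we have

$$\delta_r\ge\max(0,\ \omega-e,\ f-\alpha).\tag{1}$$

On the rectangle $[e,\alpha]\times[\omega,f]$, the functions $x$, $y$ and $x+y$ are smallest at $(e,\omega)$ and largest at $(\alpha,f)$, while $y-x$ is smallest at $(\alpha,\omega)$. These three points lie in $O_r$, so the membership test gives

$$\{(x,y)\in[e,\alpha]\times[\omega,f]\mid y-x\le\delta_r\}\subseteq O_r.\tag{2}$$

Put $\lambda(r)=\min(1,\delta_r/c)$. As $(e,f)\notin O_t$, inclusion (2) yields $\lambda(t)<1$. Along a directed walk from $e$ to $f$ the increments sum to $c$, and an $r$-step contributes at most $\delta_r$. Hence $d^{\mathcal G}_\lambda(e,f)=1$.

It remains to show that $\lambda$ respects each rule $B\to s(X,Y)$ of $\mathcal K$. Write $D(Z)=c\cdot d^B_\lambda(X,Z)$ and define

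$$\psi(Y)=e+D(Y),\qquad \psi(Z)=\min(\alpha,\ e+D(Z))\quad\text{for }Z\ne Y.$$

Consider an atom $r(Z,Z')$ of $B$, noting that $Z\neq Y$ and $Z'\neq X$. Clearly $\psi(Z)\in[e,\alpha]$. By (1) and $\omega<f$, every letter $a$ satisfies $c\lambda(a)\ge\omega-e$. Therefore $\omega-e\le D(Z')\le c$, and so $\psi(Z')\in[\omega,f]$. There are now two possibilities:

- If $\psi(Z)=\alpha$, then $\psi(Z')-\psi(Z)\le f-\alpha\le\delta_r$ by (1).
- Otherwise, $\psi(Z')-\psi(Z)\le D(Z')-D(Z)\le c\lambda(r)\le\delta_r$.

By (2), $\psi$ makes every atom of $B$ true. Hence $(e,e+D(Y))\in O_s$. This gives $\delta_s\ge D(Y)$ and thus $\lambda(s)\ge d^B_\lambda(X,Y)$. ∎

*Proof of Proposition 2(b).* One direction is Proposition 1. For the other, take a coordinate of a model in which $(e,f)\notin O_t$. Because of the loops at $e$, it satisfies $\mathcal K$ by Lemma 1, and the values of $e$ and $f$ differ. We may assume that $c=f-e>0$.

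Let $\delta_r\geq0$ and $\delta_{r^-}\geq0$ be the maxima of $y-x$ and $x-y$ on $O_r$. Since $(e,e),(f,f)\in O_r$, the membership test gives

$$\{(x,y)\in[e,f]^2\mid-\delta_{r^-}\le y-x\le\delta_r\}\subseteq O_r.$$

Put $\lambda(a)=\min(1,\delta_a/c)$ for $a\in\Sigma$. As in Case 2 above, now using all walks, we find $\lambda(t)<1=d^{\mathcal G}_\lambda(e,f)$.

For a rule $B\to s(X,Y)$ of $\mathcal K$, the assignments $Z\mapsto e+c\,d^B_\lambda(X,Z)$ and $Z\mapsto e+c\,d^B_\lambda(Y,Z)$ both make $B$ true, by the displayed inclusion. The first yields $\delta_s\ge c\,d^B_\lambda(X,Y)$, and the second yields $\delta_{s^-}\ge c\,d^B_\lambda(Y,X)$. Hence $\lambda$ respects $\mathcal K$. ∎

## B Safety of Rule Bases

### B.1 Characterising Safety

For $w\in\mathcal R^+$, let $P_w$ be a directed path from $e$ to $f$ with label $w$. For a finite family $F$ of such words, the *bundle* $P_F$ consists of $e$, $f$ and one copy of $P_w$ for each $w\in F$. These copies, called *strands*, share only $e$ and $f$.

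Dickson's lemma [Dickson, 1913] states that every subset of $\mathbb N^k$ has finitely many minimal elements. Every $W\subseteq\mathcal R^+$ therefore has a finite *basis* $F\subseteq W$: for each $w\in W$ there is a word of $F$ in which no letter occurs more often than in $w$.

**Lemma 4.** *Let $\mathcal K$ be forward and safe, let $F$ be a basis of $W$, and suppose that $(e,t,f)\notin\mathrm{cl}(P_F)$. Then some rational one-way weighting $\lambda$ respecting $\mathcal K$ has $\lambda(t)<1$ and $\lambda(w)=1$ for all $w\in W$.*

*Proof.* By Lemma 2 and safety, the triple is not forced by $(\mathcal K,P_F^+)$. Proposition 2(a) gives a one-way weighting respecting $\mathcal K$ with $\lambda(t)<1$ and weight $1$ on $F$. These requirements form a finite Boolean combination of rational linear inequalities, so they have a rational solution. Weight $1$ on $F$ implies weight $1$ on $W$. ∎

*Proof of Proposition 3.* Statement 3 implies statement 2 by Proposition 1, and statement 2 trivially implies statement 1. Assume that $\mathcal K$ is safe.

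A *fragment* is a subset of the atoms of a body from $\mathcal K$, or a single atom $r(X,Y)$ with $r\in\mathcal R$. It *holds* in a graph if it has a match there with $X\mapsto e$ and $Y\mapsto f$. The *type* of a word $w\in\mathcal R^+$ is the set of fragments that hold in $\mathrm{cl}(P_w)$. There are finitely many types.

For each set $T$ of types, let $W_T$ be the set of words whose type is in $T$, and fix a basis $F_T$ of $W_T$. Whenever $(e,t,f)\notin\mathrm{cl}(P_{F_T})$, let $\lambda_{T,t}$ be the weighting from Lemma 4. Let $\Lambda$ be the finite set of these weightings. They refute no entailed triple.

Now suppose that $e\ne f$ and $(e,t,f)\notin\mathrm{cl}(\mathcal G)$. Let $T$ be the set of types of the labels of directed walks from $e$ to $f$ in $\mathcal G$. It suffices to show that $(e,t,f)\notin\mathrm{cl}(P_{F_T})$. In that case $\lambda_{T,t}$ exists and gives weight $1$ to all these walks, so it refutes the triple in $\mathcal G$.

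A directed walk with label $w'$ defines a homomorphism from $P_{w'}$ to $\mathcal G$, which is also a homomorphism between their closures. Hence every fragment in the type of a word of $F_T$ holds in $\mathrm{cl}(\mathcal G)$. Let $M=\{r\mid(e,r,f)\in\mathrm{cl}(\mathcal G)\}$. Form $H$ from $P_{F_T}$ by closing each strand separately and then adding $(e,r,f)$ for all $r\in M$. As the atoms $r(X,Y)$ are fragments, the relations from $e$ to $f$ in $H$ are exactly those of $M$.

We claim that $H$ is closed. Consider a match of a body in $H$. Since $H$ is acyclic and the rule is forward, there are two cases.

- $X$ or $Y$ is sent to an inner entity of a strand. The whole match then lies in that strand and uses no triple from $e$ to $f$. The head thus belongs to the closure of the strand.
- $X\mapsto e$ and $Y\mapsto f$, and all other variables are sent to inner entities. The body then splits into atoms $r(X,Y)$ with $r\in M$ and one fragment for each strand. These parts share no variables except $X$ and $Y$, and each holds in $\mathrm{cl}(\mathcal G)$. The whole body therefore holds in $\mathrm{cl}(\mathcal G)$, so the head relation is in $M$.

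Thus $\mathrm{cl}(P_{F_T})\subseteq H$. Since $t\notin M$, this completes the proof. ∎

*Proof of Proposition 4.* Suppose that $\mathcal K$ is safe, and let $F$ be a basis of $\mathcal R^+\setminus L_t$. Then $(e,t,f)\notin\mathrm{cl}(P_F)$. Lemma 4 gives a weighting $\lambda$ respecting $\mathcal K$ with $\lambda(t)<1$ and weight $1$ outside $L_t$. Replacing a head by its body does not increase the weight of a word, so all words of $L_t$ weigh at most $\lambda(t)$. We can thus take $\mu_t$ to be the restriction of $\lambda$ to $\mathcal R$.

Conversely, view each $\mu_t$ as a one-way weighting, and define another one by

$$\lambda_t(r)=\max\{\mu_t(w)\mid w\in L_r\}.$$

The maximum exists because truncated sums of finitely many non-negative weights take finitely many values. For a rule $r_1\dots r_k\subseteq s$ of $\mathcal K$, choose maximising words $w_i\in L_{r_i}$. Then $w_1\dots w_k\in L_s$, and so

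$$\lambda_t(r_1\dots r_k)=\mu_t(w_1\dots w_k)\le\lambda_t(s).$$

Hence $\lambda_t$ respects $\mathcal K$. Moreover, $\lambda_t(t)<1$, and $\lambda_t\ge\mu_t$ gives weight $1$ to every non-empty word outside $L_t$. Thus $\lambda_t$ refutes every non-entailed $t$-triple between distinct entities. Concatenating the models of Proposition 1 for all $\lambda_t$ gives the required band model.

Finally, let $w\in\mathcal R^+\setminus L_t$. In a coordinate belonging to $\lambda_t$, the composition of the bands along $w$ contains $(0,1)$, while $O_t$ does not. The zero assignment makes every body true, so by Lemma 1 the model does not satisfy $w\subseteq t$. ∎

### B.2 Deciding Safety

*Proof of Proposition 5.* We run two procedures in parallel.

The first enumerates graphs and their non-entailed triples between distinct entities. For each, it tests whether some one-way weighting respecting $\mathcal K$ refutes the triple, which is a question of linear arithmetic. It stops when the answer is negative. By Propositions 1 and 2(a) and Lemma 2, it stops iff $\mathcal K$ is unsafe.

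The second enumerates the finite sets $\Lambda$ of rational one-way weightings respecting $\mathcal K$ in which each relation has weight below $1$ under some member. It stops if $\Lambda$ satisfies statement 3 of Proposition 3. If $\mathcal K$ is safe, such a set exists: the set constructed above is rational, and the condition on the weights follows by applying statement 3 to a graph without triples. It remains to show that statement 3 can be tested for a given $\Lambda$.

Write $\Lambda(\mathcal G)$ for the set of triples between distinct entities which no member of $\Lambda$ refutes. We must test whether $\Lambda(\mathcal G)\subseteq\mathrm{cl}(\mathcal G)$ for all $\mathcal G$. If $(e,t,f)\in\Lambda(\mathcal G)$, there is a directed path from $e$ to $f$, since some member gives $t$ a weight below $1$. Choose a lightest such path for each member. Their labels define a bundle $H$ which maps homomorphically to $\mathcal G$ and satisfies $(e,t,f)\in\Lambda(H)$. It is thus enough to consider bundles with at most $|\Lambda|$ strands.

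For such a bundle $H$, let $H^\circ$ consist of $H$ and all triples of $\Lambda(H)$ that do not lead from $e$ to $f$. Consider the condition

$$\Lambda(H)\subseteq\mathrm{cl}(H^\circ)\quad\text{for every bundle $H$ with at most $|\Lambda|$ strands.}\tag{3}$$

It is clearly necessary. It also implies $\Lambda(H)\subseteq\mathrm{cl}(H)$ for these bundles, by induction on the number of triples. Indeed, let $(x,r,y)\in\Lambda(H)$ with $(x,y)\ne(e,f)$. There is a unique directed path from $x$ to $y$. This path is a smaller bundle, in which the triple is not refuted, so the triple is entailed. Hence $H^\circ\subseteq\mathrm{cl}(H)$, and (3) completes the induction.

To decide (3), encode a bundle as a word $w_1\#\dots\#w_j$ between two end markers, which stand for $e$ and $f$. Each language $\{w\mid\lambda(w)\le\lambda(r)\}$ is effectively regular, as an automaton can store the truncated sum. The graphs $\Lambda(H)$ and $H^\circ$ are therefore definable in monadic second-order logic over the encoding.

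By Proposition 1, the unrefuted triples form a closed graph containing $H$. The triples of $\Lambda(H)$ follow directed paths of the acyclic graph $H$, so forward rules derive no loops from them. Hence $\Lambda(H)$ is itself closed, and it contains $H^\circ$. Closing $H^\circ$ can thus only add triples from $e$ to $f$. This takes at most $|\mathcal R|$ rounds, each of which is first-order definable.

Condition (3) consequently says that a computable monadic second-order sentence holds in all finite words. Such statements are decidable [Büchi, 1960; Elgot, 1961]. ∎

### B.3 Strict Safety

**Lemma 5.** *Suppose that every atom in $\mathcal K$ has the form $r(X,Y)$ or $r(Y,X)$, with $X\neq Y$. Then every $\mathcal G$ has a model without spurious triples in which all octagons lie in $[0,2]^2$.*

*Proof.* We may assume that $\mathcal G$ is closed. For each pair $e\ne f$, use a coordinate with $e$ at $0$, $f$ at $2$, and all other entities at $1$. Obtain $O_r$ from $[0,2]^2$ by imposing $y-x\le1$ if $(e,r,f)\notin\mathcal G$, and $x-y\le1$ if $(f,r,e)\notin\mathcal G$.

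For each $e$, also use a coordinate with $e$ at $0$ and all other entities at $1$. Here we impose $x+y\ge1$ if $(e,r,e)\notin\mathcal G$.

These coordinates capture exactly the triples of $\mathcal G$. In each of them, an assignment of values in $[0,2]$ to $X$ and $Y$ either makes all atoms true, or makes the same atoms true as some pair of entities does in $\mathcal G$. Hence $\mathcal K$ is satisfied. ∎

*Proof of Proposition 6.* Sets of flat rules are strictly safe by Lemma 5. Conversely, let $\mathcal K$ be forward and strictly safe. Take a rule $B\to t(X,Y)$ of $\mathcal K$, and let $M$ be the set of relations $r$ such that $r(X,Y)$ occurs in $B$. We show that the graph $\{(e,r,f)\mid r\in M\}$ entails $(e,t,f)$. Then $M$ is non-empty, and $\mathcal K$ entails a flat rule which implies the given rule, as required.

Suppose not. Lemma 4, with $F=W=M$, gives a one-way weighting respecting $\mathcal K$ with weight $1$ on $M$ and $\lambda(t)<1$. Let $H$ have a single entity $g$, with the loops $(g,r,g)$ for which $\lambda(r)=1$. If all atoms of a body have weight $1$, then so does the head. Hence $H$ is closed, and $(g,t,g)\notin\mathrm{cl}(H^+)$ by Lemma 2.

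Every coordinate of a model of $(\mathcal K,H^+)$ satisfies $\mathcal K$, by Lemma 1. Lemma 3 applies to it, with both entities equal to $g$. Sending $X$ and $Y$ to $g$, and all other variables to $h$, makes $B$ true. Thus $(g,t,g)$ is forced, which contradicts strict safety.

For a closed path rule of length at least two we have $M=\emptyset$. The last paragraph then applies to the graph $H$ with one entity and no triples, without any assumption of safety. The graph $H^+$ has three entities. ∎

### B.4 Rules with Inverses

*Proof of Proposition 7.* All graphs in this proof contain all loops at $e$ and at $f$. By Proposition 2(b), it suffices to find one which does not entail $(e,t,f)$, and for which no weighting respecting $\mathcal K$ has $\lambda(t)<1=d_\lambda(e,f)$.

**(a)** For each $a\in\Sigma$, join $e$ to $f$ by a separate path labelled $aa$. Every walk from $e$ to $f$ repeats a letter, so the triple is not entailed. If $d_\lambda(e,f)=1$, then all letters weigh at least $\frac12$. A word $w\in L_t$ of length at least two then gives $\lambda(t)\ge\lambda(w)=1$.

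**(b)** Let $k=|w|$ and $n=3k$. Call $t$ and $t^-$ *head letters*, and call all other letters *foreign*. Replacing a relation by its inverse throughout preserves safety, since mirror images of octagons are octagons.

*Case 1: $w\in\{a,t\}^+$ for a single foreign letter $a$.* We may assume that $a\in\mathcal R$. By Proposition 4, safety would imply $a\in L_t$. However, the only one-letter word in $L_t$ is $t$. From now on we assume that Case 1 does not apply.

*Case 2: $w$ has no head letter.* Then $w$ contains distinct letters $a$ and $b$, say $p$ and $q$ times. Join $e$ to $f$ by two separate paths labelled $a^{p+1}$ and $b^{q+1}$. No walk from $e$ to $f$ has label $w$ or $t$, so the triple is not entailed. If $d_\lambda(e,f)=1$, then $p\lambda(a)+q\lambda(b)\ge\frac p{p+1}+\frac q{q+1}\ge1$, and hence $\lambda(t)=1$.

For the remaining cases, where $w$ has a head letter, we need two observations. Let $A$ be the set of foreign letters of $w$, together with their inverses if $t^-$ occurs in $w$. As Case 1 does not apply, $|A|\ge2$.

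First, *if $\lambda$ respects $\mathcal K$ and $\lambda(t)<1$, then $\lambda$ vanishes on $A$, and $\lambda(t)=0$ if $w$ has at least two occurrences of head letters.* If $t^-$ does not occur, this follows from $\lambda(w)\le\lambda(t)<1$, since one occurrence of $t$ already uses up the available weight. If $t^-$ occurs, then

$$\lambda(t^-)\le\lambda(w)\le\lambda(t)\le\lambda(w^-)\le\lambda(t^-).$$

These numbers are thus equal and below $1$, and the same argument applies to both $w$ and $w^-$.

Second, say that a word $y$ *drifts along* a letter $b$ if it consists of the letters $b$ and $b^-$ only, with more occurrences of $b$ than of $b^-$. A word drifts along at most one letter. *If $y$ does not drift along $b$, then a walk labelled by a factor of a power of $y$ cannot advance more than $2|y|$ steps within a path labelled $bb\dots b$.* If $y$ contains a letter other than $b$ and $b^-$, such a walk is shorter than $y$. Otherwise, complete copies of $y$ contribute no positive advance, and at most two incomplete copies remain.

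Write $C(z)$ for the graph consisting of a path from $e$ to $f$ labelled $z$, together with all loops at $e$ and $f$.

*Case 3: $w$ has exactly one occurrence of a head letter.* Put $y=u$ if $w=utv$, and $y=uv^-$ if $w=ut^-v$. Every word of $L_t$ has exactly one head letter, and the part before it is a prefix of a power of $y$. Choose $b\in A$ along which $y$ does not drift, and take $C(b^nt)$. A walk from $e$ to $f$ with label in $L_t$ must use its head letter on the last edge. Before that it must cross $b^n$, which is impossible because $n>2|y|$. On the other hand, the first observation gives $d_\lambda(e,f)\le\lambda(t)$ whenever $\lambda(t)<1$.

*Case 4: $w$ has at least two occurrences of head letters.* Let $u$ and $v$ be its longest prefix and suffix of foreign letters.

If both are non-empty, take $C(t^n)$. Walks labelled $w$ must start and end in $\{e,f\}$, and they are too short to join $e$ and $f$. The graph is therefore closed, while $\lambda(t)<1$ implies $d_\lambda(e,f)=0$.

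Otherwise we may assume that $v$ is empty, by reversing all relations if necessary. Choose $a,b\in A$ such that $u$ drifts along neither $a^-$ nor $b$. This is possible: if $u$ drifts along some letter, then that letter is in $A$, and we take it as $a$ and choose $b\ne a$. Take $C(a^nb^n)$, for which $\lambda(t)<1$ again implies $d_\lambda(e,f)=0$.

Let $U$ be the set of entities from which a walk labelled $u^i$, for some $i\ge0$, leads to $e$ or $f$. By the second observation, each member of $U$ is within $2k$ steps of $e$ or of $f$. Thus $U$ has two parts, which are at least $2k$ steps apart. We show by induction on derivations that every entailed $t$-triple has both ends in the same part. This is true of the initial loops. A walk labelled $w$ reaches an end of an earlier $t$-triple after reading $u$, and it also finishes at such an end. Both its ends are therefore in $U$. Its steps with head letters stay within a part, and it has too few other steps to cross the gap. Hence $(e,t,f)$ is not entailed. ∎

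### B.5 Limits of the Collapse

*Proof of Proposition 8.* For the positive claims we may assume that $\mathcal G$ is closed. In both parts, apply Lemma 5 to the rules not involving $t$, and replace each $O_t$ by $[0,2]^2$. The resulting coordinates satisfy all the rules and exclude the missing triples of the other relations. It remains to exclude a missing triple $(e,t,f)$ with $e\ne f$.

**(a)** The entities $e$ and $f$ have no common $r$-neighbour. Work within $[0,3]^2$, placing $e$ at $0$ and $f$ at $3$, and define $O_t$ by $y-x\le2$.

- If $(e,r,f)\notin\mathcal G$, place the other neighbours of $e$ at $1$ and the remaining entities at $2$. Define $O_r$ by $|y-x|\le1$.
- If $(e,r,f)\in\mathcal G$, then neither $e$ nor $f$ has an $r$-loop. Place the other neighbours of $e$ at $2$ and the remaining entities at $1$. Define $O_r$ by $2\le x+y\le4$.

In both cases $\mathcal G$ is captured and $(e,t,f)$ is not. Moreover, $O_r$ is symmetric, and two consecutive $r$-steps change the value by at most $2$. The rule base is thus safe.

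Now let $\mathcal G=\{(e,r,f),(f,r,e)\}$. Without bounds on $x+y$, any model also captures $(e,r,e)$ [Charpenay and Schockaert, 2024, Proposition 5]. It then captures the spurious triple $(e,t,f)$.

**(b)** We have $rs\in L_t$ and $sr\notin L_t$, so the rule base is unsafe by Proposition 4. With polygons, place $e$ at $0$. Place any other entity $g$ at $1$ if $(e,r,g)\in\mathcal G$, otherwise at $4$ if $(e,t,g)\in\mathcal G$, and otherwise at $8$. Within $[0,8]^2$, represent $r$, $s$ and $t$ respectively by

$$y\le1+7x,\qquad y\le4+x,\qquad y\le5+7x.$$

These regions satisfy the three rules. Since $\mathcal G$ is closed, an $s$-triple starting at value $0$ or $1$ ends at a value of at most $4$. The remaining triples of $\mathcal G$ are captured directly by the choice of values. The triple $(e,t,f)$ corresponds to $(0,8)$ and is excluded. ∎

## C Finding Octagon Models

*Proof of Proposition 9.*

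**Upper bounds.** For these rules, $\mathrm{cl}(\mathcal G)$ can be computed in polynomial time. Guess the set $\mathcal K_0$ of rules whose bodies are unsatisfiable in the model. By Lemma 1, a suitable model exists iff, for some $\mathcal K_0$, there is a non-empty list of coordinates such that:

- each coordinate captures $\mathcal G$ and satisfies $\mathcal K\setminus\mathcal K_0$;
- each non-entailed triple fails in some coordinate;
- each body from $\mathcal K_0$ is unsatisfiable in some coordinate.

Polynomially many coordinates suffice, and they can be sought independently.

Octagons are closed under inversion, intersection and composition [Charpenay and Schockaert, 2024]. For composition, this follows by eliminating the middle variable. The statements that an octagon is the result of one of these operations, is empty, or is contained in another octagon are first-order statements of linear real arithmetic about the bounds. By quantifier elimination, each is a fixed Boolean combination of linear inequalities.

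Introduce unknowns for the values of the entities, for the bounds of each $O_r$, and for the bounds of the intermediate octagons that arise when evaluating the bodies. The existence of one coordinate is then expressed by a Boolean combination of linear inequalities of polynomial size. Guessing their truth values and using linear programming shows membership in NP.

Capturing $\mathcal G$ is a conjunction of inequalities, and excluding one triple is a choice among eight. For fixed $\mathcal K$, only a constant number of guesses per coordinate is therefore needed, which gives a polynomial time algorithm.

**Hardness.** An instance of the betweenness problem is a finite set $V$ with a list of triples $(x,y,z)$ of distinct elements. It is NP-complete to decide whether $V$ has a linear order in which $y$ lies between $x$ and $z$ for each listed triple [Opatrny, 1979].

Replace each listed triple by the two constraints $(\{y,z\},x)$ and $(\{x,y\},z)$, and enumerate all constraints as $(Q_j,z_j)$. A map $\varphi:V\to\mathbb R$ *meets* $(Q_j,z_j)$ if $\varphi(z_j)$ lies outside the closed interval spanned by $\varphi(Q_j)$. Meeting both constraints of a triple means that $\varphi(y)$ lies strictly between $\varphi(x)$ and $\varphi(z)$. The instance is thus solvable iff some map meets all constraints.

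Let $\mathcal K$ consist of the rules $r_js_j\subseteq t$. The graph $\mathcal G$ has the layers $\{e,e'\}$, $V\cup\{o\}$ and $\{f,f'\}$. It contains $(e',t,f')$ and, for each $j$, the triples

$$(e,r_j,q)\ \text{ for }q\in Q_j,\qquad(z_j,s_j,f),\qquad(e',r_j,o),\qquad(o,s_j,f').$$

It is closed because $z_j\notin Q_j$.

Suppose that some coordinate of a model excludes $(e,t,f)$. The paths through $o$ make every body true, so this coordinate satisfies $\mathcal K$ by Lemma 1. If it violated a constraint $(Q_j,z_j)$, convexity would give $(\varphi(e),\varphi(z_j))\in O_{r_j}$, and hence $(\varphi(e),\varphi(f))\in O_t$. It therefore meets all constraints.

Conversely, let $\varphi:V\to[\frac13,\frac23]$ meet all constraints. Place $e$ at $0$, $f$ at $1$, and $e'$, $o$, $f'$ at $\frac12$. Within $[0,1]^2$, define

$$\begin{aligned}
O_{r_j}:&\quad y-x\le\max\varphi(Q_j),&&x+y\ge\min\varphi(Q_j),\\
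O_{s_j}:&\quad y-x\le1-\varphi(z_j),&&x+y\le1+\varphi(z_j).
\end{aligned}$$

These octagons capture the required triples. We have $(0,y)\in O_{r_j}$ iff $y$ lies in the interval spanned by $\varphi(Q_j)$, and $(y,1)\in O_{s_j}$ iff $y=\varphi(z_j)$. Their composition is thus a compact subset of the unit square which avoids $(0,1)$. For sufficiently small $\varepsilon>0$, defining $O_t$ by $y-x\le1-\varepsilon$ therefore satisfies all rules, captures $(e',t,f')$ and excludes $(e,t,f)$.

Further coordinates exclude the other missing triples.

- Place the layers at $0$, $1$ and $2$, with $O_{r_j}=\{(0,1)\}$, $O_{s_j}=\{(1,2)\}$ and $O_t=\{(0,2)\}$. This excludes all $t$-triples which do not lead from the first layer to the third.
- Place $e'$, $o$, $f'$ at $1$ and all other entities at $0$, and represent each relation by the diagonal of the unit square. This excludes $(e,t,f')$ and $(e',t,f)$.
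- Take the coordinates of Lemma 5 for the empty rule base, with each $O_t$ replaced by $[0,2]^2$. These exclude the missing triples of the relations $r_j$ and $s_j$.

Each of these coordinates captures $\mathcal G$ and satisfies $\mathcal K$. Together they form a model without spurious triples. ∎
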